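# From Small Mutual Information to Disjoint Groups of Sources in Blind Signal Extraction: The Optimal Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—When $P$ of $N$ independent sources are to be extracted, independent outputs need not isolate any source, but they cannot share a non-Gaussian one. This paper determines how much of this property survives when the mutual information of the outputs is only known to be at most $\varepsilon$. We consider linear mixtures of unit-variance sources and the rate $\omega(\varepsilon)=\sqrt{\log\log(1/\varepsilon)/\log(1/\varepsilon)}$. We prove that, if a source is bounded by $K$, the geometric mean of its absolute gains at any two outputs is $O(K\omega(\varepsilon))$. If a source has a bounded third absolute moment and gains bounded away from zero at two outputs, its distribution function is within $O(\omega(\varepsilon))$ of the Gaussian one. The constants do not depend on $N$, on the remaining gains, or on the laws of the remaining sources. Mixtures of five and four sources, respectively, show that both rates are optimal in $\varepsilon$, including the iterated logarithm. The bound on the gains, and its optimality, carry over to the maximum-likelihood and infomax contrasts.**

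***Index Terms*—Blind signal extraction, cumulants, Darmois–Skitovich theorem, mutual information, stability of characterizations.**

## I. Introduction

Blind signal extraction (BSE) seeks a few independent components of a linear mixture that may contain a great many of them. Like blind separation, it rests on the theorem of Darmois and Skitovich [2]–[4]: a source that appears in two independent linear forms is Gaussian.

Cruces-Alvarez, Cichocki, and Amari [1] studied which separation criteria remain usable with $P<N$ outputs. They observed [1, Sec. III] that the mutual information of the outputs loses most of its power. Its zeros guarantee only that the non-Gaussian sources are divided into disjoint groups, one for each output. The same mutual information is the term that distinguishes their maximum-likelihood and infomax contrasts from the marginal versions of these criteria [1, Sec. VI]. Since a contrast is never optimized exactly, and since BSE is intended for large $N$, one would like an approximate form of the grouping property that does not deteriorate with $N$.

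Approximate forms of the Darmois–Skitovich theorem have been obtained by Gabovich [5] and by Mahvari and Kramer [6], [7]. They concern a given finite system of coefficients, on which their constants depend. A uniform estimate must cope with arbitrarily many sources, whose gains at the two outputs have arbitrarily large and arbitrarily small ratios. The same obstacle appears for infinite linear forms, where Ibragimov's qualitative theorem assumes that one of the two sequences of ratios is bounded [8] (see also [9]). The best-known optimal rate in this area concerns Cramér's theorem on the summands of a Gaussian variable. For nondegenerate summands, Sapogov [10] obtained the rate $(\log(1/\varepsilon))^{-1/2}$, and Maloshevskii [11] proved it sharp.

This paper has two aims. The first is to prove a stability estimate with absolute constants, for any number of sources and any gains. The second is to show that its rate cannot be improved. The optimal rate turns out to be slower than Sapogov's, by the factor $\sqrt{\log\log(1/\varepsilon)}$, and five sources are already as harmful as any larger number. To our knowledge, this rate had not been identified even for fixed $N$.

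The last step of our proof follows Sapogov's route through truncation, a zero-free disc, and a smoothing inequality. Our use of positive harmonic functions is related to the quantitative Marcinkiewicz theorems of [12], [13]. Matching Gaussian moments by quadrature is a familiar device (see, e.g., [14]). The new ingredients are a tail estimate that is uniform over the mixture and an argument that controls all the scales of gain ratios simultaneously.

Section II fixes the model and notation. Section III states the stability theorem, and Section IV presents the mixtures that attain its rate. Section V converts small mutual information into relations among cumulants, and Section VI derives bounds for the individual sources from these relations. Section VII concludes. The proofs are in the Appendix.

## II. Signal Model and Notation

The sources $S_1,\dots,S_N$ are real, independent, and *normalized* (zero mean and unit variance). They need not have densities. The $P\ge2$ outputs are

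$$\mathbf Y=\mathbf G\mathbf S,\qquad \mathbf G\mathbf G^T=\mathbf I_P .$$

Their mutual information $I(Y_1,\dots,Y_P)$ is the Kullback–Leibler divergence of their joint law from the product of its marginals. We measure the crosstalk of source $j$ between the first two outputs, and the non-Gaussianity of a source, by

$$\tau_j=|G_{1j}G_{2j}|^{1/2},\qquad \Delta(S)=\sup_x|\Pr(S\le x)-\Phi(x)|,$$

where $\Phi$ is the standard Gaussian distribution function. Throughout, $0<\varepsilon\le1/100$ and

$$L=\log(1/\varepsilon),\qquad \omega(\varepsilon)=\sqrt{(\log L)/L}.$$

The letters $C,c$ denote positive absolute constants that may change from line to line. A primed random variable is an independent copy, and $\operatorname{sinc}x=(\sin x)/x$.

Omitting the sources that reach neither $Y_1$ nor $Y_2$, we write

$$(G_{1j},G_{2j})=r_j(\alpha_j,\beta_j),\qquad r_j>0,\quad \alpha_j^2+\beta_j^2=1,\quad w_j=\alpha_j^2\beta_j^2 .$$

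Then $\sum_jr_j^2=2$ and $\tau_j=r_jw_j^{1/4}$.

Given an order $n$ and a power series $f=\sum f_mz^m$, put

$$f^\flat(z)=\sum_{m\le n}f_mz^m,\qquad \|f\|_R=\sum_{m\le n}|f_m|R^m .$$

This seminorm is submultiplicative, and

$$|f^\flat(z)g^\flat(z)-(fg)^\flat(z)|\le(|z|/R)^n\|f\|_R\|g\|_R,\qquad |z|\le R. \tag{1}$$

We will repeatedly use Carathéodory's inequality: if $f$ is analytic on $|z|\le R$ and $f(0)=0$, then

$$|f_m|R^m\le2\max_{|z|=R}\operatorname{Re}f(z),\qquad m\ge1. \tag{2}$$

## III. Do Nearly Independent Outputs Use Nearly Disjoint Groups of Sources?

The following theorem gives an affirmative answer, uniformly in the size of the mixture.

*Theorem 1:* There is an absolute constant $C$ such that, for every $N$ and every source $S_j$, the condition $I(Y_1,Y_2)\le\varepsilon$ has the following consequences.

a) If $|S_j|\le K$ almost surely, then
$$\tau_j\le CK\,\omega(\varepsilon). \tag{3}$$

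b) If $\tau_j>0$ and $\mathrm E|S_j|^3<\infty$, then
$$\Delta(S_j)\le C\left(\tau_j^{-3}+\mathrm E|S_j|^3\right)\omega(\varepsilon). \tag{4}$$

The other sources are only assumed to be normalized. Inverting (3) gives a lower bound on the contrast that no choice of interfering sources can defeat. If $|S_j|\le K$ and $\tau_j>0$, then

$$I(Y_1,Y_2)\ge\exp(-Cx\log x),\qquad x=\frac{2K^2}{|G_{1j}G_{2j}|}. \tag{5}$$

*Remark:* Some integrability condition on the source under study is necessary. Let $S_1,S_2$ be normalized symmetric three-valued sources that vanish with probability $1-p$. Take $Y_{1,2}=(S_1\pm S_2)/2+Z_{1,2}/\sqrt2$, where $Z_1,Z_2$ are Gaussian sources. Then $I(Y_1,Y_2)$ is at most the discrete entropy of $(S_1,S_2)$, which tends to zero with $p$. However, $\tau_1=1/2$ and $\Delta(S_1)\to1/2$.

The maximum-likelihood and infomax contrasts of [1] satisfy $Q_{\rm ML},Q_{\rm Inf}\le-I(Y_1,\dots,Y_P)$, by [1, eqs. (44), (45), (48)]. Moreover, $I(Y_i,Y_k)\le I(Y_1,\dots,Y_P)$ for $i\ne k$. Applying (3) to every pair of outputs gives the approximate grouping property.

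*Corollary 1:* Suppose that $I(Y_1,\dots,Y_P)\le\varepsilon$, or $Q_{\rm ML}\ge-\varepsilon$, or $Q_{\rm Inf}\ge-\varepsilon$. For each source with $|S_j|\le K$, there is at most one output $i$ such that $|G_{ij}|>CK\omega(\varepsilon)$.

## IV. Mixtures That Attain the Rate

Consider the outputs

$$Y_1=\frac{W+Z}{2}+\frac{U_1}{\sqrt2},\qquad Y_2=\frac{W-Z}{2}+\frac{U_2}{\sqrt2}, \tag{6}$$

where $W,Z,U_1,U_2$ are independent and normalized, and $Z$ is Gaussian. If $W$ were Gaussian, the outputs would be independent. We let $W$ match $2k$ Gaussian moments and give $U_1,U_2$ a band-limited density, which hides the high frequencies of the law of $W$. The mutual information is then at most $C^k/k!$, whereas $W$ can still contain a prescribed bounded source with a gain of order $k^{-1/2}$.

*Theorem 2:* There is an absolute constant $c>0$ such that the following hold, with $P=2$, for every $0<\varepsilon\le1/100$.

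a) Every normalized source $S_1$ with $|S_1|\le K$ belongs to a mixture of five sources for which
$$I(Y_1,Y_2)\le\varepsilon,\qquad G_{11}=G_{21}\ge c\,\omega(\varepsilon)/K .$$

b) There is a mixture of four sources with $G_{11}=G_{21}=1/2$ and $\mathrm ES_1^4=3$ for which
$$I(Y_1,Y_2)\le\varepsilon,\qquad \Delta(S_1)\ge c\,\omega(\varepsilon).$$

Thus, for each fixed bounded source, such as a binary or uniform one, the worst crosstalk has exactly the order $\omega(\varepsilon)$.

The proof actually bounds the divergence of the output law from a *fixed* product density with normalized non-Gaussian factors. Append two sources having these factors as densities, with zero columns in $\mathbf G$, and declare them to be the desired sources. Then $Q_{\rm ML}\ge-\varepsilon$, and the same holds for $Q_{\rm Inf}$ with the matched nonlinearities. The rate in Corollary 1 is therefore optimal for all three criteria.

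*Remark:* The marginal cumulant contrast of [1] behaves very differently. Let $\Psi=\sum_i|C^4_{Y_i}|$, where $C^4$ denotes the fourth cumulant, and let $s_j=\sum_iG_{ij}^2\le1$. We have $\sum_iG_{ij}^4\le s_j-2\tau_j^4$. Since $\sum_js_j=P$, it follows that

$$\Psi\le\max\Psi-2\sum_j|C^4_{S_j}|\tau_j^4 .$$

For a symmetric binary source, being within $\varepsilon$ of this maximum forces $\tau_j\le(\varepsilon/4)^{1/4}$. Theorem 2 excludes every power-law guarantee of this kind for the three criteria of Corollary 1.

## V. From Mutual Information to Cumulants

For independent outputs with finite moments, all cross-cumulants vanish. In our setting, the sources need not have moments beyond the second, and a source confined to one output can have heavy tails. The next lemma shows that the shared sources can nevertheless be truncated, at a level that grows very slowly as $w_j$ decreases.

Let $J=\{j:w_j\ge\varepsilon^{1/10}\}$. For $j\in J$, define

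$$v_j=L^8w_j^{-1/50},\qquad \tilde S_j=S_j\mathbf 1\{r_j|S_j|\le2v_j\},\qquad \tilde V_j=r_j(\tilde S_j-\tilde S_j').$$

Write $\log\mathrm Ee^{z\tilde V_j}=\sum_m\kappa_{j,m}z^m$. Only even orders $m\ge2$ occur, and $\sum_j\mathrm E\tilde V_j^2\le4$.

*Lemma 1:* There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon$ be sufficiently small, let $I(Y_1,Y_2)\le\varepsilon$, and let $n$ be the largest even integer not exceeding $c_0L/\log L$. Then

$$\sum_{j\in J}\Pr(\tilde S_j\ne S_j)\le\varepsilon^{1/20}. \tag{7}$$

Moreover, for every even $2\le m\le n$ and every integer $l\in[m/20,m/4]$,

$$\sum_{j\in J}w_j^{m/50}|\kappa_{j,m}|\le n^{9m}, \tag{8}$$

$$\Big|\sum_{j\in J}w_j^l\kappa_{j,m}\Big|\le n^{-n}. \tag{9}$$

The bound (8) holds also when the interval contains no integer. We call a polynomial in $w$ *admissible at order $m$* if it contains only powers $w^l$ with $m/20\le l\le m/4$.

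## VI. Cumulant Bounds for the Individual Sources

The relations (9) allow cancellations among sources. The following lemma limits these cancellations, provided that a crude bound on the total cumulant series is already available.

*Lemma 2:* Let $X_j$ be finitely many independent, bounded, symmetric variables. Write $\log\mathrm Ee^{zX_j}=\sum_m\Lambda_{j,m}z^m$, and let $\Lambda=\sum_m\Lambda_mz^m$ be the sum of these series. Let $d\ge4$ be even and $0<\eta\le1/10$. Suppose that

$$\|\Lambda\|_1\le B,\qquad \frac1\eta\le B\le\frac{\eta n}{500},\qquad \sum_{m\le n,\ d\mid m}|\Lambda_m|\le1 .$$

Then, for every $m\le n$,

$$e^{-2\eta m}\sum_j|\Lambda_{j,m}|\le\eta^{-C}e^{Cd^6}(1+\Lambda_2). \tag{10}$$

We will apply the lemma to the variables $\tilde V_j$ weighted by a rational power of $w_j$. To compensate for the loss of radius in (10), we use a sequence of such weights, each of which helps to control its neighbors. Put

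$$\gamma_i=\frac1{20}+\frac{\lfloor i^{3/2}\rfloor}{i^2},\qquad g_i=\gamma_i-\gamma_{i+1}=\left(\tfrac12+o(1)\right)i^{-3/2}.$$

Fix $i_0$ so that $\gamma_i\le1/4$ and $g_i\ge i^{-3/2}/4$ for all $i\ge i_0-1$. For $i\ge i_0$, let $t_i=\exp(-i^{13})$ and

$$a_{i_0}(w)=w^{\gamma_{i_0}},\qquad a_{i+1}(w)=a_i(w)(t_i/w)^{g_i}.$$

Thus $a_i(w)=A_iw^{\gamma_i}$, where the constants $A_i\le1$ decrease and satisfy

$$A_i\le C\exp(-c\,i^{25/2}). \tag{11}$$

We use the conventions $a_{i_0-1}=0$ and $t_{i_0-1}=A_{i_0-1}=1$.

*Lemma 3:* There are numbers $\eta_i\in[\exp(-Ci^{12}),1/10]$ with the following property. For every $i\ge i_0$ and even $m\ge2$, some polynomial $p$ admissible at order $m$ satisfies

$$|a_i(w)^m-p(w)|\le Ce^{-3\eta_im}\left[a_{i-1}(w)^m+a_i(w)^m+a_{i+1}(w)^m\right] \tag{12}$$

on $(0,1]$. The absolute values of its coefficients sum to at most $4^m$.

The losses at scale $i$ are of size $\exp(Ci^{12})$, and the faster decay in (11) absorbs them. This is what allows us to reach the radius $\sqrt n$ without any logarithmic loss.

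*Lemma 4:* There are absolute constants $b_0,C_0>0$ with the following property. Fix $0<b\le b_0$ and put $R_*=b\sqrt n$. In the setting of Lemma 1, if $\varepsilon$ is small enough in terms of $b$ alone, then

$$|\kappa_{j,m}|\,(R_*w_j^{1/4})^m\le C_0R_*^2,\qquad j\in J,\quad m\le n. \tag{13}$$

Theorem 1 follows by removing the symmetrization and the truncation.

## VII. Conclusion

The division of bounded sources into disjoint groups persists approximately at near-optimal points of the mutual information, maximum-likelihood, and infomax criteria, however many sources are mixed. Its optimal rate is $\sqrt{\log\log(1/\varepsilon)/\log(1/\varepsilon)}$. The same rate governs the distance from Gaussianity of a source with bounded third absolute moment that is shared with fixed gains. Our results concern the exact distributions of the outputs. We have proved optimality in $\varepsilon$, and do not claim it for the dependence on $K$ or for the exponent of $\tau_j$ in (4).

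## Appendix

### A. Proof of Lemma 1

Put $V_j=r_j(S_j-S_j')$, so that $\sum_j\mathrm EV_j^2=4$. Let $\ell_j(u)=\log\mathrm E\cos(uV_j)$ and

$$F(s,t)=\sum_j\left[\ell_j(\alpha_js+\beta_jt)-\ell_j(\alpha_js)-\ell_j(\beta_jt)\right].$$

We work on the square $|s|,|t|\le\delta$, where the absolute constant $\delta\le1/10$ is chosen below. All the characteristic functions involved have modulus at least $1/2$ there. By Pinsker's inequality, the joint characteristic function of $(Y_1,Y_2)$ differs from the product of the marginal ones by at most $\sqrt{2\varepsilon}$. Hence $|F|\le C\sqrt\varepsilon$ on the square.

*Step 1: A band-limited substitute for $|x|$.* Define $q\ge0$ by

$$q(x)^2=\int_0^{|x|}2u\operatorname{sinc}^4u\,du .$$

This function is bounded and nondecreasing in $|x|$. It satisfies $q(x)\le|x|$ everywhere, and $q(x)\ge|x|/2$ for $|x|\le1$.

The ratio $q(x)/x$ is nonincreasing for $x>0$, because $x^2\operatorname{sinc}^4x\le q(x)^2$. For $x\le\pi$, this follows from the monotonicity of sinc. For $x\ge\pi$, it follows from $\pi^{-2}<1/4\le q(1)^2$.

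Finally, $q(\infty)^2-q^2$ is integrable, and its derivative has spectrum in $[-4,4]$. Therefore $q^2$ is the Fourier transform of a finite signed measure on $[-4,4]$.

*Step 2: Saturated moments.* Let $m\le L$ be a positive multiple of $100$ such that $R=\varepsilon^{-1/(4m)}\ge L^8$. Put

$$\xi(x,y)=R\,q(x/R)^{98/100}q(y/R)^{2/100},\qquad \xi_j(v)=\xi(\alpha_jv,\beta_jv).$$

We claim that

$$\sum_j\mathrm E\,\xi_j(V_j)^m\le(m^3/\delta)^m. \tag{14}$$

By Step 1, $\xi_j(v)\le|v|$, the function $\xi_j$ is nondecreasing in $|v|$, and $\xi_j(v)/|v|$ is nonincreasing in $|v|$. Hence $\xi_j$ is subadditive. For $0\le\theta\le\delta/m^2$, define

$$H_j(v)=\sum_{l=0}^m\frac{(\theta\xi_j(v))^l}{l!},\qquad T(x,y)=\sum_{\substack{0<l\le m\\100\mid l}}\frac{(\theta\xi(x,y))^l}{l!},$$

and let $T_j(v)=T(\alpha_jv,\beta_jv)$. The weight $H_j$ is submultiplicative, so the norm $\|f\|_{(j)}=\int|f|H_j$ is submultiplicative under convolution. Also

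$$0\le T_j\le H_j\le C(1+T_j).$$

To see the last inequality, let $p\le l\le p+100$. If $0\le x\le p+100$, then $x^l/l!\le100^{100}x^p/p!$. If $x>p+100$, then $x^l/l!\le x^{p+100}/(p+100)!$.

For small $\varepsilon$, we have $2m/R\le\delta$. Thus $T$ is the Fourier transform of a signed measure $\lambda$ on the square, of total variation at most $CR^m=C\varepsilon^{-1/4}$. Both marginals of $\lambda$ vanish, because $T$ vanishes on the axes. Consequently,

$$\Big|\sum_j\int\ell_j(\alpha_js+\beta_jt)\,d\lambda\Big|=\Big|\int F\,d\lambda\Big|\le C\varepsilon^{1/4}. \tag{15}$$

Consider the kernel $\chi(v)=\delta\chi_0(\delta v)$, where

$$\chi_0(x)=\frac{\sin4x}{\pi x}\,\operatorname{sinc}x\;\operatorname{sinc}^m(x/m).$$

Its Fourier transform equals one on $[-2\delta,2\delta]$. Differentiation gives

$$|\chi_0(x)|+|\chi_0''(x)|\le C(1+x^2)^{-1}\min(1,m/|x|)^m .$$

Since $H_j(x/\delta)\le(1+|x|/m^2)^m$, we obtain $\|\chi\|_{(j)}\le C$ and $\|\chi''\|_{(j)}\le C\delta^2$, with constants independent of $\delta$. By the symmetry of $V_j$,

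$$\nu_j(v):=\mathrm E\chi(v-V_j)-\chi(v)=\tfrac12\mathrm E\left[\chi(v-V_j)+\chi(v+V_j)-2\chi(v)\right].$$

The norm of the bracket is at most $C\delta^2V_j^2$ when $|V_j|\le1/\delta$. Otherwise it is at most $CH_j(V_j)\le C(\delta^2V_j^2+T_j(V_j))$. With $Z(\theta)=\sum_j\mathrm ET_j(V_j)$, it follows that

$$\sum_j\|\nu_j\|_{(j)}\le C_1(\delta^2+Z(\theta)),$$

where $C_1\ge1$ is independent of $\delta$. We now fix $\delta\le1/10$ with $8C_1^2\delta^2\le1$.

Suppose that $Z(\theta)=\delta^2$ for some $\theta$. Then $\|\nu_j\|_{(j)}\le1/2$, so the series $h_j=\sum_{l\ge2}(-1)^{l-1}\nu_j^{*l}/l$ converges and $\|h_j\|_{(j)}\le\|\nu_j\|_{(j)}^2$. For $|u|\le2\delta$,

$$\ell_j(u)=\mathrm Ee^{iuV_j}-1+\hat h_j(u).$$

The $j$th integral in (15) therefore equals $\mathrm ET_j(V_j)+\int h_jT_j$. This gives

$$\delta^2\le4C_1^2\delta^4+C\varepsilon^{1/4}\le\delta^2/2+C\varepsilon^{1/4},$$

which is false for small $\varepsilon$. Since $Z$ is continuous and $Z(0)=0$, we conclude that $Z(\delta/m^2)<\delta^2$. Keeping only the term $l=m$ proves (14).

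*Step 3: Truncation.* Let $j\in J$ with $|\alpha_j|\ge|\beta_j|$. For small $\varepsilon$,

$$\log v_j\le8\log L+L/500\le L/400 .$$

Choose $m$ to be the largest multiple of $100$ not exceeding $L/(4\log v_j)$. Then $m\ge100$, $R\ge v_j\ge L^8$, and $v_j^m\ge\varepsilon^{-1/8}$. By Step 1,

$$\xi_j(v_j)\ge v_jw_j^{1/100}/3=L^4v_j^{1/2}/3 .$$

By Markov's inequality and (14), the sum of $\Pr(|V_j|>v_j)$ over the indices sharing this value of $m$ is at most

$$\left(\frac{3m^3}{\delta L^4}\right)^m\varepsilon^{1/16}\le\varepsilon^{1/16}.$$

There are at most $L$ values of $m$. The remaining indices are treated by exchanging the outputs. Since $\Pr(r_j|S_j'|\le v_j)\ge1/2$, we have $\Pr(\tilde S_j\ne S_j)\le2\Pr(|V_j|>v_j)$. The left side of (7) is thus at most $4L\varepsilon^{1/16}\le\varepsilon^{1/20}$.

Define $\tilde\ell_j$ and $\tilde F$ from the variables $\tilde V_j$, summing only over $J$. On $[-2\delta,2\delta]$, we have $|\ell_j''|\le C\,\mathrm EV_j^2$. Hence the terms of $F$ with $j\notin J$ contribute at most $C\sum_{j\notin J}w_j^{1/2}\mathrm EV_j^2\le C\varepsilon^{1/20}$. Together with (7), this yields

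$$|\tilde F|\le C\varepsilon^{1/20}\quad\text{on the square}. \tag{16}$$

*Step 4: Differentiation.* Recall that $|\tilde V_j|\le4v_j$. For complex $z$ within $1/(4v_j)$ of $[-2\delta,2\delta]$,

$$|\mathrm E\cos(z\tilde V_j)-1|\le\tfrac e2(3\delta)^2\,\mathrm E\tilde V_j^2\le\tfrac12 .$$

Cauchy's estimate gives

$$|\tilde\ell_j^{(k)}(u)|\le k!\,(4v_j)^k\,\mathrm E\tilde V_j^2,\qquad |u|\le2\delta. \tag{17}$$

Taking $u=0$ bounds the left side of (8) by $4(4L^8)^m$, which is at most $n^{9m}$ for small $\varepsilon$.

Now let $p+p'=m\le n$ with $p,p'\ge m/10$. Then $|\alpha_j^p\beta_j^{p'}|\le w_j^{m/20}$, which absorbs the factor $w_j^{-m/25}$ in $v_j^{2m}$. By (17),

$$|\partial_s^{p+m}\partial_t^{p'}\tilde F|+|\partial_s^p\partial_t^{p'+m}\tilde F|\le L^{Cn}\quad\text{on the square}. \tag{18}$$

Take $h=\varepsilon^{1/(40m)}$. If $c_0\le1/80$, then $h\le L^{-2}$, so $2mh\le\delta$. Let $D_pf$ be the $p$th derivative at zero of the polynomial interpolating $f$ at $0,h,\dots,(2m-1)h$. Lagrange's formula gives $|D_pf|\le m^{Cm}h^{-p}\sup|f|$, with the supremum taken over $[0,2mh]$. Subtracting from $f$ its Taylor polynomials of degrees $p-1$ and $p+m-1$, respectively, gives

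$$|D_pf|\le m^{Cm}\sup|f^{(p)}|,\qquad |D_pf-f^{(p)}(0)|\le m^{Cm}h^m\sup|f^{(p+m)}| .$$

Apply these three estimates, with (16) and (18), to the decomposition

$$\partial_s^p\partial_t^{p'}=D_pD_{p'}+(\partial_s^p-D_p)\partial_t^{p'}+D_p(\partial_t^{p'}-D_{p'}),$$

in which $D_p$ acts on $s$, $D_{p'}$ acts on $t$, and derivatives are evaluated at zero. For a sufficiently small $c_0$, we obtain

$$m!\,\Big|\sum_{j\in J}\alpha_j^p\beta_j^{p'}\kappa_{j,m}\Big|\le L^{Cn}\varepsilon^{1/40}\le\varepsilon^{1/50}\le n^{-n}.$$

Finally, $w_j^l=\alpha_j^{2l}\beta_j^{2l}(\alpha_j^2+\beta_j^2)^{m/2-2l}$ is a sum of at most $2^{m/2}\le m!$ such monomials. This proves (9). ∎

### B. Proof of Lemma 2

*Step 1: Reduction to the sum.* Let $M_j(z)=\mathrm Ee^{zX_j}$ and $M=\prod_jM_j=e^\Lambda$. The $M_j$ have nonnegative coefficients and constant term one. Hence every subproduct has seminorm at most $\|M\|_1\le e^B$, and $\sum_j\|M_j-1\|_1\le e^B$. Also $\|1/M\|_1\le e^B$, and so $\|1/M_j\|_1\le e^{2B}$. By (1), neither $M^\flat$ nor any $M_j^\flat$ vanishes on $|z|\le e^{-\eta}$.

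Put $\rho=e^{-2\eta}$. The Taylor coefficients of $\log M_j^\flat$ through order $n$ are the $\Lambda_{j,m}$. Thus (2) gives $|\Lambda_{j,m}|\rho^m\le2\log M_j^\flat(\rho)$.

Let $\Pi_j=(M_1\cdots M_j)^\flat(\rho)\ge1$. Applying (1) to $M_1\cdots M_{j-1}$ and $M_j-1$ gives

$$\Pi_{j-1}M_j^\flat(\rho)\le\Pi_j+e^{B-\eta n}\|M_j-1\|_1 .$$

Taking logarithms and summing, we find

$$\sum_j|\Lambda_{j,m}|\rho^m\le2h(\rho), \tag{19}$$

where $u(z)=\log|M^\flat(z)|$ and $h(r)=1+u(r)$. The function $u$ is harmonic on $|z|<e^{-\eta}$, and $h$ is nondecreasing for $r\ge0$.

*Step 2: An approximate ridge inequality.* Let $x$ be real and $|z|\le e^{-\eta}$. If $|x|\le n/6$, truncating the series of $\cosh(zx)$ costs at most $2^{-n}$. Hence

$$|\cosh^\flat(zx)|\le\cosh^\flat(x\operatorname{Re}z)+2^{1-n}.$$

If $|x|>n/6$, then instead

$$|\cosh^\flat(zx)|\le2e^{-\eta n/50}\cosh^\flat x .$$

Indeed, the terms of order $m\ge n/50$ gain the factor $|z|^m$. For even $m<n/50$, fix an even $s\in[n/50,n/50+2]$ and use $x^m/m!\le e^{-s}x^{m+s}/(m+s)!$. This is valid because the hypotheses force $n\ge50000$.

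Averaging over $x=\sum_jX_j$ gives $|M^\flat(z)|\le2M^\flat(\operatorname{Re}z)$, that is,

$$u(z)\le u(\operatorname{Re}z)+\log2. \tag{20}$$

*Step 3: A doubling inequality.* Write $\log M^\flat=\sum\lambda_mz^m$, where only even $m\ge2$ occur. By (2), $|\lambda_m|\le2Be^{\eta m}$. The terms of order above $n$ therefore contribute at most $2Be^{-\eta n}/\eta\le1$ on $|z|\le\rho$. For $0<r\le\rho$, it follows that

$$\sum_{\zeta^d=1}u(\zeta r)=d\sum_{d\mid m}\lambda_mr^m\le2d. \tag{21}$$

Let $r'=r\cos(\pi/d)$. By (20), the harmonic function $h(r')-u$ is positive on the convex domain

$$\{z:|z|<e^{-\eta},\ |\operatorname{Re}z|<r'\}.$$

This domain contains the disc of radius $r/2$ about zero. It also contains the disc of radius $sr$ about each $\zeta r$ with $\zeta\ne\pm1$, where $s=\min(\eta,d^{-2})$. When $r\le\rho\cos(\pi/d)$, one may take $s=d^{-2}$.

Applying Harnack's inequality along a chain of $O(\log(1/s))$ discs from $0$ to $\zeta r$ gives $-u(\zeta r)\le s^{-C}h(r')$. Since $u(-r)=u(r)$, (21) now gives $h(r)\le s^{-C}h(r')$. Halving the radius takes $O(d^2)$ such steps. Consequently, for some integer $2\le Q\le Cd^3$,

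$$h(\rho)\le\eta^{-C}2^Qh(1/2),\qquad h(r)\le2^Qh(r/2)\quad(r\le1/2). \tag{22}$$

*Step 4: The dominant term.* Put $H=h(1/2)$. By (19) and (22), it suffices to prove that $H\le2^{CQ^2}(1+\Lambda_2)$. We may assume that $H>2^{3Q+1}$, in which case $u(1/16)\ge2^{-3Q-1}H$.

Let $\nu(r)$ be the largest index maximizing $|\lambda_m|r^m$. It is nondecreasing in $r$. By (2), $|\lambda_m|\le2^{m+1}H$. Hence

$$u(1/16)\le\max_m|\lambda_m|8^{-m}\le2H\,4^{-\nu(1/8)},$$

and so $\nu(1/8)\le2Q$.

Among the radii $100^{-k}/8$, $0\le k\le2Q$, two consecutive ones therefore have the same index $m$. Let $r$ be their geometric mean and $\mu=|\lambda_m|r^m$. Then $|\lambda_l|r^l\le10^{-|l-m|}\mu$ for all $l$. As only even orders occur, the terms with $l\ne m$ sum to at most $\mu/10$.

If $m=2$, then $\mu\le\Lambda_2$. If $m\ge4$, choose $z$ with $|z|=r$, $\lambda_mz^m=\mu$, and $|\operatorname{Re}z|\le r/\sqrt2$. Then $u(z)\ge0.9\mu$ and $u(\operatorname{Re}z)\le0.35\mu$, so (20) gives $\mu\le2$.

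In both cases, $h(r)\le4(1+\Lambda_2)$. Since $r\ge100^{-2Q}/8$, applying (22) $O(Q)$ times gives the required bound on $H$. ∎

### C. Proof of Lemma 3

Let $k=\lfloor g_{i-1}m\rfloor-1$. If $k<1$, then $m<2/g_{i-1}$, and $p=0$ works provided that $\eta_i\le g_{i-1}$.

Otherwise, put $\theta=\lceil\gamma_im\rceil-\gamma_im\in[0,1)$ and $x=w/(2t_{i-1})$. In the expansion $x^{-\theta}=\sum_se_s(1-x)^s$, the coefficients satisfy $1=e_0\ge e_1\ge\dots\ge0$. Define

$$p(w)=a_i(w)^m\,x^\theta\sum_{s<k}e_s(1-x)^s .$$

This is a polynomial whose powers lie between $\gamma_im$ and $\gamma_{i-1}m$, so it is admissible. The absolute values of its coefficients sum to at most

$$A_i^m\,k\,2^kt_{i-1}^{-k}\le4^m\left(A_it_{i-1}^{-g_{i-1}}\right)^m=4^mA_{i-1}^m\le4^m .$$

For $x\le1$, the relative error $|1-p/a_i^m|$ is at most $(1-x)^k$, by the monotonicity of the $e_s$. For $x>1$, it is at most $x^{k+1}\le x^{g_{i-1}m}$, by Taylor's theorem. Therefore

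$$|a_i^m-p|\le\begin{cases}2^{-g_{i-1}m}\,a_{i-1}^m,&w>2t_{i-1},\\[2pt] \exp\left(-kt_i/(4t_{i-1})\right)a_i^m,&t_i/2\le w\le2t_{i-1},\\[2pt] 2^{-g_im}\,a_{i+1}^m,&w<t_i/2.\end{cases}$$

The first case does not occur for $i=i_0$. Since $k\ge g_{i-1}m-2$, the bound (12) holds with

$$\eta_i=\frac{\min(g_{i-1},g_i)\,t_i}{12\,t_{i-1}}\ge\exp(-Ci^{12}).\qquad∎$$

### D. Proof of Lemma 4

Assume $b\le1$ and put $d_i=20i^2$. Let $E_i=\eta_i^{-C}e^{Cd_i^6}\le\exp(Ci^{12})$ be the factor in (10). Define

$$B_i=2E_i(1+3A_i^2R_*^2),\qquad \Gamma_i(R)=\max_{m\le n}\sum_{j\in J}|\kappa_{j,m}|\,(Ra_i(w_j))^m,$$

with $B_{i_0-1}=0$.

Let $i_1\ge i_0$ be the first index with $A_{i_1+1}\le n^{-10}$. By (11), $i_1^{25/2}=O(\log n)$, so $\exp(Ci_1^{12})=n^{o(1)}$. By (8), $\Gamma_{i_1+1}(R)\le1\le B_{i_1+1}$ for all $R\le R_*$.

Suppose that $R\le R_*$ satisfies

$$\Gamma_i(R)\le B_i,\qquad i_0\le i\le i_1. \tag{23}$$

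Fix one such $i$ and consider the variables $X_j=Re^{2\eta_i}a_i(w_j)\tilde V_j$. We check the hypotheses of Lemma 2 with $\eta=\eta_i$ and $d=d_i$.

Lemma 3 and (9) give

$$|\Lambda_m|\le Ce^{-\eta_im}(B_{i-1}+B_i+B_{i+1})+(8\sqrt n)^mn^{-n}.$$

For large $n$, the last terms sum to at most one over $m\le n$. Thus

$$\|\Lambda\|_1\le B:=C\eta_i^{-1}(B_{i-1}+B_i+B_{i+1}),$$

and $B\ge1/\eta_i$. By (11),

$$B/\eta_i\le\exp(Ci^{12})(1+A_{i-1}^2b^2n)\le n^{o(1)}+Cb^2n\le n/500,$$

provided that $b_0$ is a sufficiently small absolute constant and $n$ is large. If $d_i\mid m$, then $a_i(w)^m$ is itself an admissible monomial. Hence (9) gives $\sum_{m\le n,\,d_i\mid m}|\Lambda_m|\le1$.

Lemma 2 therefore applies. Since $\Lambda_2\le2e^{4\eta_i}A_i^2R^2\le3A_i^2R_*^2$, it gives $\Gamma_i(R)\le B_i/2$.

We have shown that (23) implies the same inequalities with half the bounds. The finitely many functions $\Gamma_i$ are continuous and vanish at zero, so (23) holds throughout $[0,R_*]$. Take $i=i_0$, and use $a_{i_0}(w)\ge w^{1/4}$ and $R_*\ge1$. This proves (13) with $C_0=8E_{i_0}$. ∎

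### E. Proof of Theorem 1

Since $K\ge1\ge\tau_j$, we may assume that $\varepsilon$ is small, by enlarging $C$. If $j\notin J$, then $\tau_j\le\sqrt2\,\varepsilon^{1/40}$, and both assertions are immediate.

Let $j\in J$. Fix $b\le b_0$ with $C_0b^2\le1/6$, and put $B=C_0R_*^2\le n/6$. Note that $1/R_*\le C\omega(\varepsilon)$. Set

$$X=\tilde S_j-\mathrm E\tilde S_j,\qquad M(z)=\mathrm Ee^{zX},\qquad \lambda=\tau_jR_*/4 .$$

The cumulant series $\Lambda^\circ$ of $X-X'=\tilde V_j/r_j$ satisfies $\|\Lambda^\circ\|_{2\lambda}\le B$, by (13).

Jensen's inequality gives $\mathrm EX^m\le\mathrm E(X-X')^m$ for even $m$. For odd $m$, we use

$$\frac{|x|^m}{m!}\le\frac{x^{m-1}}{(m-1)!}+\frac{x^{m+1}}{(m+1)!}.$$

As $n$ is even, these bounds give $\|M\|_{2\lambda}\le3e^B$. Since $1/M(z)=M(-z)e^{-\Lambda^\circ(z)}$, we also have $\|1/M\|_{2\lambda}\le3e^{2B}$. Because $9e^{3B}2^{-n}<1$, (1) shows that $M^\flat$ has no zero on $|z|\le\lambda$.

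*Part a).* If $K>L^8$, then (3) is trivial. Otherwise $X=S_j$, and $|M^\flat(z)|\le e^{K\lambda}$ on the disc. Applying (2) to the quadratic coefficient of $\log M^\flat$ gives $\lambda^2/2\le2K\lambda$. Hence $\tau_j\le16K/R_*$, which proves (3).

*Part b).* Let $\sigma^2=\mathrm EX^2$. Hölder's inequality and (7) give

$$|\sigma^2-1|+|\mathrm E\tilde S_j|+\Pr(\tilde S_j\ne S_j)\le C\varepsilon^{1/60}\,\mathrm E|S_j|^3. \tag{24}$$

We may assume that $\sigma^2\ge1/2$, since otherwise (24) makes (4) trivial. By (2), for $|z|\le\lambda/2$,

$$\left|\log M^\flat(z)-\frac{\sigma^2z^2}{2}\right|\le\frac{CR_*^2|z|^3}{\lambda^3}\le\frac{C|z|^3}{\tau_j^3R_*}.$$

Put $T=c\tau_j^3R_*$, with $c$ so small that $T\le\lambda/2$ and the last bound is at most $|z|^2/8$ for $|z|\le T$. Taylor's theorem gives $|\mathrm Ee^{itX}-M^\flat(it)|\le2|t|^n\mathrm EX^n/n!$ for real $t$. Hence, for $|t|\le T$,

$$\left|\mathrm Ee^{itX}-e^{-\sigma^2t^2/2}\right|\le\frac{C|t|^3e^{-t^2/8}}{T}+2e^B\left(\frac{|t|}{2\lambda}\right)^n .$$

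Esseen's smoothing inequality [15, Ch. XVI] states that

$$\sup_x|\Pr(X\le x)-\Phi(x/\sigma)|\le C\int_{-T}^T\left|\mathrm Ee^{itX}-e^{-\sigma^2t^2/2}\right|\frac{dt}{|t|}+\frac{C}{\sigma T}.$$

The right side is at most $C/T+Ce^B4^{-n}\le C\tau_j^{-3}\omega(\varepsilon)$. Together with (24), this proves (4). ∎

### F. Proof of Theorem 2

*The mutual information of (6).* Let the common density $p$ of $U_1/\sqrt2$ and $U_2/\sqrt2$ be a rescaled multiple of

$$\operatorname{sinc}^4(x-1)+\operatorname{sinc}^4(x+1),$$

with variance $1/2$. It is even, and it lies between two positive multiples of $(1+|x|)^{-4}$. Its spectrum is compact, so Bernstein's inequality in $L^1$ [16, Ch. 11] gives $\int|p^{(l)}|\le C^l$ for all $l$.

Suppose that $W$ has the standard Gaussian moments through order $2k$, where $k\ge4$. The density of the outputs is

$$f(y_1,y_2)=\mathrm E\left[p\left(y_1-\tfrac{W+Z}2\right)p\left(y_2-\tfrac{W-Z}2\right)\right].$$

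Let $g$ be the same expression with Gaussian $W$. It is a fixed product density. Expand both expressions in powers of $W$ through order $2k-1$. The polynomial parts cancel, and the integral remainders give

$$\int|f-g|\le\frac{2C^{2k}(2k-1)!!}{(2k)!}\le\frac{C^k}{k!}.$$

The bounds on $p$ imply

$$c\,p(y)(1+|x|)^{-4}\le p(y-x)\le C\,p(y)(1+|x|)^4 .$$

Since $\mathrm EW^8=105$, it follows that $f\le Cp(y_1)p(y_2)\le Cg$. As $g$ is a product density,

$$I(Y_1,Y_2)\le D(f\|g)\le\int\frac{(f-g)^2}{g}\le C\int|f-g|\le\frac{C^k}{k!}.$$

This is at most $\varepsilon$ for $k=\lceil C'L/\log L\rceil$, where $C'$ is a sufficiently large absolute constant. For this choice, $k^{-1/2}\ge c\,\omega(\varepsilon)$. It remains to choose $W$.

*Part a).* Put $\eta=1/(6K\sqrt k)$ and write $1/\mathrm Ee^{zS_1}=\sum_le_lz^l$. Comparison with a geometric series gives

$$\sum_{l\ge1}|e_l|(3K)^{-l}\le\frac{e^{1/3}-1}{2-e^{1/3}}<1 .$$

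On real polynomials, define the functional

$$\mathcal L(q)=\sum_le_l\,\eta^l\,\mathrm Eq^{(l)}(Z).$$

If $\deg q\le k$, expansion in Hermite polynomials gives $\mathrm Eq'(Z)^2\le k\,\mathrm Eq(Z)^2$. By the Leibniz rule and the Cauchy–Schwarz inequality,

$$|\mathrm E(q^2)^{(l)}(Z)|\le(2\sqrt k)^l\,\mathrm Eq(Z)^2 .$$

Hence $\mathcal L(q^2)>0$ for every nonzero $q$ of degree at most $k$, and $\mathcal L(1)=1$.

By the solution of the truncated Hamburger moment problem [17], a functional with these two properties agrees, through degree $2k$, with the expectation under a finitely supported probability law. Let $V$ have this law and be independent of the other variables. The moment generating series of $V$ agrees with $e^{z^2/2}/\mathrm Ee^{\eta zS_1}$ through order $2k$. Thus $W=\eta S_1+V$ has the required Gaussian moments, and $V$ has mean zero and variance $1-\eta^2$.

With the five sources $S_1$, $V/\sqrt{1-\eta^2}$, $Z$, $U_1$, $U_2$, the rows of (6) are orthonormal, and $G_{11}=G_{21}=\eta/2\ge c\,\omega(\varepsilon)/K$.

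*Part b).* Let $S_1=W$ have the Gauss–Hermite quadrature law with $k+1$ nodes. It matches the Gaussian moments through order $2k+1$. Its nodes are the zeros of a nonzero solution of

$$y''+(k+3/2-x^2/4)\,y=0 .$$

By Sturm's comparison theorem, they are at least $\pi/\sqrt{k+3/2}$ apart. Since $\Pr(|W|\le2)\ge3/4$, some node has mass at least $c/\sqrt k$. The continuity of $\Phi$ then gives $\Delta(S_1)\ge c/(2\sqrt k)$, which completes the proof. ∎
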